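# Fast-Rate Optimal Transport PAC-Bayes Bounds for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

At small empirical risk, the PAC-Bayesian bounds of Seeger and Catoni decay like the Kullback–Leibler (KL) divergence divided by the sample size $n$. We ask whether an optimal transport (OT) cost can give this fast rate for the 0-1 loss. For linear classifiers with a Gaussian prior, we prove that the squared Wasserstein-2 distance can, at the price of a factor $\exp\big((\ln n)^{1/2+o(1)}\big)$. The bound holds in every dimension, for every data distribution and for singular posteriors, and it involves no margin. A factor of this order is necessary, and Wasserstein-$p$ distances with $p<2$ give polynomially slower rates. The proof rests on an estimate for the distance from a Gaussian point to the faces of high codimension of a polyhedron.

## 1 Introduction

Classifiers are often trained until they make few or no errors on the sample. In this regime one expects generalization bounds of order $1/n$. PAC-Bayesian theory provides them in terms of the KL divergence between posterior and prior (Seeger, 2002; Catoni, 2007). That divergence can be infinite even when training barely moves the weights, for example after rounding them or projecting them onto a constraint set.

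OT distances remain small under such operations. Beck, Ochs and Fadili (2026) proved McAllester-type bounds for general transport costs, including Wasserstein-$p$ distances. They suggested that the same substitution carries over to the bounds of Seeger and Catoni. Their argument needs the cost to control the increments of the squared generalization gap. For linear classifiers with the 0-1 loss, this gap is in general discontinuous, so the condition fails for every cost $\|w-w'\|^p$. Their total variation (TV) bound still applies, but for singular posteriors it reduces to the VC bound.

We take the model of their classification experiment, linear classifiers with a Gaussian prior, and ask: *how large can the risk be if the posterior fits the sample and is close to the prior in transport distance?*

Our main contributions are:

- We prove a dimension-free fast-rate bound in terms of $W_2^2$ alone. It carries a factor $\exp(C\sqrt{\ln n\ln\ln n})$.
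- We show that a factor of order $2^{\sqrt{\log_2 n}}$ is unavoidable. Hence $W_2^2$ cannot replace the KL divergence at a constant or polylogarithmic price.
- We show that at zero empirical risk the optimal rate under $W_p$ is $n^{-p/2+o(1)}$ for $1\le p\le2$. Going beyond $W_1$ therefore improves the rate polynomially.

### 1.1 Related Work

Amit et al. (2022) introduced PAC-Bayesian bounds with the TV and $W_1$ distances. Viallard et al. (2024) interpolated between KL and $W_1$, including in Catoni's fast-rate bound. Their Wasserstein results, like those of Beck et al. (2026), need continuity of the loss or of the squared gap.

Dimension-free bounds for a deterministic linear classifier classically use a margin (Langford and Shawe-Taylor, 2002). They count training points near the decision boundary as errors, whereas we use the exact empirical 0-1 risk. Nagarajan and Kolter (2019) proposed the distance from initialization as a complexity measure. Clerico et al. (2025) obtained Seeger-type bounds for gradient descent from a random start by tracking the posterior density, which brings in the Hessian along the trajectory. We know of no earlier dimension-free fast rate for the 0-1 loss in terms of a transport distance alone.

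Geometrically, the closest result is Nazarov's $O(\sqrt{\ln m})$ bound on the Gaussian surface area of a polyhedron with $m$ facets (see Klivans et al., 2008). It concerns codimension one. Tube estimates in higher codimension, such as those of Basu and Lerario (2021), depend on the dimension and do not use convexity.

Our proofs borrow several known ideas:

- Describing a cell of an arrangement by its nearest point is a form of sample compression (Littlestone and Warmuth, 1986); see also Kabluchko (2020).
- We use the subsampling of Clarkson and Shor (1989), the extraction and chaining arguments of Dudley (1978), and ridge sampling as in Cohen et al. (2017).
- The entropy argument is related to correlation rounding (Raghavendra and Tan, 2012) and to priority encoding (Albanese et al., 1996).
- The lower bound is in the spirit of deformed products of polytopes (Amenta and Ziegler, 1999).

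### 1.2 Preliminaries and Notation

Let $Z=(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$, and let $S_n$ consist of $n\ge3$ independent copies of $Z$. The loss of $w\in\mathbb R^d$ is $\ell(w,(x,y))=\mathbb 1\{y\langle w,x\rangle\le0\}$. We write $\mathcal R(w)$ for the risk, $\hat{\mathcal R}(w)$ for the empirical risk, and $Q[f]=\int f\,dQ$. Norms are Euclidean, and
$$W_p(Q,P)^p=\inf_{\pi\in\Pi(Q,P)}\int\|w-g\|^p\,d\pi(w,g),$$
where $\Pi(Q,P)$ is the set of couplings.

The letters $c,C$ denote positive universal constants that may change between statements. We abbreviate
$$\Gamma_n=\exp\big(C\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)}.$$
Fixed powers of $\Gamma_n$ and factors $\ln n$ can be absorbed into $C$. Events that quantify over $w$ are projections of Borel sets or complements of such projections, so they are universally measurable.

Our baseline is the following consequence of the bound of Seeger (2002) and Maurer (2004). For $n\ge8$, with probability at least $1-\delta$, every $Q$ satisfies
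$$Q[\mathcal R]\le Q[\hat{\mathcal R}]+\big(2Q[\hat{\mathcal R}]\kappa_{\rm KL}\big)^{1/2}+2\kappa_{\rm KL},\qquad \kappa_{\rm KL}=\frac{D_{\rm KL}(Q\|P)+\ln(2\sqrt n/\delta)}{n}.\tag{1}$$

The proofs use two published inequalities.

**Theorem 1.1** (Borell, 1975). Let $g\sim\mathcal N(0,I_d)$ and let $F$ be 1-Lipschitz with $\mathbb P[F(g)\le r]\le\frac12$. Then $\mathbb P[F(g)\le r-t]\le e^{-t^2/2}$ for $t\ge0$.

**Theorem 1.2** (Tropp, 2011, Theorem 2.2). Let $Y_1,\dots,Y_N$ be positive semidefinite $D\times D$ matrices with $\sum_iY_i=I$ and $\|Y_i\|\le\beta$. For a uniformly random set $J$ of $t$ indices, $\sum_{i\in J}Y_i\succeq\frac t{2N}I$ holds with probability at least $1-De^{-t/(8N\beta)}$.

## 2 Main Result: A Fast-Rate Wasserstein-2 PAC-Bayesian Bound

**Theorem 2.1.** Let $P=\mathcal N(\mu,\sigma^2I_d)$ and $\delta\in(0,1)$. The following statements hold for every $d$ and every distribution of $Z$.

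(i) With probability at least $1-\delta$ over $S_n$, every posterior $Q$ satisfies
$$Q[\mathcal R]\le Q[\hat{\mathcal R}]+\big(Q[\hat{\mathcal R}]^2\kappa\big)^{1/3}+\kappa,\qquad \kappa=\Gamma_n\,\frac{W_2(Q,P)^2/\sigma^2+\ln(2/\delta)}{n}.\tag{2}$$

(ii) With probability at least $1-\delta$ over $S_n$ and an independent $g\sim P$, every $w\in\mathbb R^d$ satisfies
$$\mathcal R(w)\le\hat{\mathcal R}(w)+\big(\hat{\mathcal R}(w)^2\kappa\big)^{1/3}+\kappa,\qquad \kappa=\Gamma_n\,\frac{\|w-g\|^2/\sigma^2+\ln(2/\delta)}{n}.$$

Supplementary Material B contains the proof. By the AM–GM inequality, (2) gives a bound of Catoni's type:
$$Q[\mathcal R]\le(1+\eta)\,Q[\hat{\mathcal R}]+2\kappa/\eta^2\qquad\text{for all }\eta\in(0,1].$$
Talagrand (1996) proved that $W_2(Q,P)^2/\sigma^2\le2D_{\rm KL}(Q\|P)$. So $\kappa$ exceeds $\kappa_{\rm KL}$ by at most a factor $n^{o(1)}$, while it can be small when $\kappa_{\rm KL}$ is infinite.

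Part (ii) applies to any algorithm started at $g$. If the output fits the sample and lies within distance $r\sigma$ of $g$, its risk is at most $(r^2+\ln(2/\delta))\,n^{-1+o(1)}$, however small its margin.

The theorem follows from a statement about how many constraints can be tight near a Gaussian point.

**Theorem 2.2** (Tight constraints near a Gaussian point). Let $f_1,\dots,f_m$ be affine functions on $\mathbb R^d$, with $m\ge3$. Let $k\ge0$, $r\ge1$ and
$$j\ge\Gamma_m\big((kr)^{2/3}+r^2\big).$$
Let $\mathcal X$ be the set of points at which at most $k$ of the functions are negative and some $j$ of them, with linearly independent gradients, vanish. Then $g\sim\mathcal N(0,I_d)$ satisfies $\mathbb P[\operatorname{dist}(g,\mathcal X)\le r]\le\frac12$.

For $k=0$, the set $\mathcal X$ is the union of the faces of codimension at least $j$ of a polyhedron.

The proof, in Supplementary Material A, has two parts. A monotone transport map shows that the tight constraints contain no large well-conditioned block. Their gradients must then be nearly dependent at every scale. An entropy argument shows that each such scale uses up part of the $\ln m$ nats needed to name a constraint, which limits the number of scales.

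## 3 Cases of Sharpness

Each lower bound in this section asserts the existence of a dimension $d$, a linearly separable distribution and a sample-dependent posterior $Q$. The prior is $P=\mathcal N(0,I_d)$, and expectations are over $S_n$.

### 3.1 Zero Empirical Risk

**Theorem 3.1.** For integers $1\le q\le n/4$, there are a distribution and a posterior such that, almost surely, $Q[\hat{\mathcal R}]=0$ and $W_2(Q,P)^2\le Cq$, while
$$\mathbb E\,Q[\mathcal R]\ge c\,\frac qn\,2^{\sqrt{\log_2(n/q)}}.$$

The construction is in Supplementary Material C. Take $q=1$ and integrate (2) over $\delta$. It follows that any factor that can replace $\Gamma_n$ in (2) is at least $c\,2^{\sqrt{\log_2n}}$. The optimal factor is therefore $\exp\big((\ln n)^{1/2+o(1)}\big)$.

### 3.2 Positive Empirical Risk

The middle term of (2) has a different shape from that of (1). This difference is also necessary.

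**Proposition 3.2.** For integers $1\le q\le N\le n$, there are a distribution and a posterior with $W_2(Q,P)^2\le8q$ and $\mathbb E\,Q[\hat{\mathcal R}]=N/(2n)$ such that
$$\mathbb E\,Q[\mathcal R-\hat{\mathcal R}]\ge c\,\big((N/n)^2\,q/n\big)^{1/3}.$$

### 3.3 Wasserstein-$p$ Distances

**Proposition 3.3.** Let $1\le p\le2$. For every distribution, with probability at least $1-\delta$, every $Q$ with $Q[\hat{\mathcal R}]=0$ satisfies
$$Q[\mathcal R]\le\Gamma_n\,\frac{W_p(Q,P)^p+\ln(2/\delta)}{n^{p/2}}.$$
Conversely, there are a distribution and a posterior with $Q[\hat{\mathcal R}]=0$, $W_p(Q,P)\le C$ and $\mathbb E\,Q[\mathcal R]\ge n^{-p/2}/4$.

In particular, $W_1$ cannot give a dimension-free rate faster than $n^{-1/2}$. Both propositions are proved in Supplementary Material D.

## 4 Conclusion

For linear classifiers with a Gaussian prior, $W_2^2$ can replace the KL divergence in a fast-rate bound for the 0-1 loss. The price is larger than every power of $\ln n$ and smaller than every power of $n$. Our upper and lower bounds differ by a factor of order $\sqrt{\ln\ln n}$ in the exponent, and we have not closed this gap. The universal constants are large, so the results determine rates and do not give numerical certificates.

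## References

Albanese, A., Blömer, J., Edmonds, J., Luby, M. and Sudan, M. (1996). Priority encoding transmission. *IEEE Trans. Inf. Theory* 42.

Amenta, N. and Ziegler, G. M. (1999). Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223.

Amit, R., Epstein, B., Moran, S. and Meir, R. (2022). Integral probability metrics PAC-Bayes bounds. *NeurIPS*.

Basu, S. and Lerario, A. (2021). Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.

Beck, A., Ochs, P. and Fadili, J. (2026). Optimal transport PAC-Bayes bounds. arXiv:2610.16560.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Clerico, E., Farghly, T., Deligiannidis, G., Guedj, B. and Doucet, A. (2025). Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*.

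Cohen, M. B., Musco, C. and Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.

Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Stat. Neerl.* 34.

Kabluchko, Z. (2020). An identity for the coefficients of characteristic polynomials of hyperplane arrangements. arXiv:2008.06719.

Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.

Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes and margins. *NIPS*.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

Nagarajan, V. and Kolter, J. Z. (2019). Generalization in deep networks: the role of distance from initialization. arXiv:1901.01672.

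Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Seeger, M. (2002). PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR* 3.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3.

Viallard, P., Haddouche, M., Şimşekli, U. and Guedj, B. (2024). Tighter generalisation bounds via interpolation. arXiv:2402.05101.

---

# Supplementary Materials

## A Proof of Theorem 2.2

Write $x_i=\nabla f_i$. For an index set $J$, let $\Pi_J$ be the orthogonal projection onto $\operatorname{span}\{x_i:i\in J\}$. Put $\Pi_J^\perp=I-\Pi_J$ and $\rho_i(J)=\|\Pi_J^\perp x_i\|$. Set
$$K=\exp\sqrt{\ln m\ln\ln m},\qquad M=32\lceil\ln m\rceil,\qquad a_0=\big\lceil K^{10}\big((kr)^{2/3}+r^2\big)\big\rceil.$$
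By adding copies of the constant function $1$ and enlarging $C$, we may assume that $m$ exceeds a large universal constant. In particular, $K$ dominates every constant and every power of $\ln m$ that occurs below.

We use three definitions.

- A point $g$ is *regular* if $\|\Pi_Jg\|\le4\sqrt{|J|\ln m}$ for all $J$.
- A pair $(w,A)$ is *admissible* for $g$ if $\|w-g\|\le r$, at most $k$ of the values $f_i(w)$ are negative, $f_i(w)=0$ for $i\in A$, and $(x_i)_{i\in A}$ is linearly independent.
- A pair $(T,B)$ of disjoint index sets is *balanced* if $|B|\ge\max\{a_0,|T|\ln m\}$ and there are $c_i>0$ such that the Gram matrix $G$ of $(c_i\Pi_T^\perp x_i)_{i\in B}$ satisfies $G\preceq I$ and $\det G\ge K^{-3|B|}$.

Since $\mathbb P[\chi_t^2\ge y]\le2^{t/2}e^{-y/4}$, the point $g$ fails to be regular with probability at most $\sum_{t\ge1}m^t2^{t/2}m^{-4t}\le\frac18$.

**Lemma A.1.** The probability that $g$ is regular and has an admissible pair $(w,T\cup B)$ with $(T,B)$ balanced is at most $\frac18$.

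*Proof.* Fix a set $T$ with independent gradients and a size $s=|B|$. Work in the flat $\{f_i=0,\ i\in T\}$, with its point of least norm as origin, and replace $g$ by its projection onto this flat. The projection is standard Gaussian there, with density $\varphi$, and it is still within distance $r$ of $w$.

For each $B$ of size $s$ with $(T,B)$ balanced, fix the scalings $c_i$. Let $f_{B,i}$ be the restriction of $c_if_i$ to the flat. Since $|T\cup B|\le2s$, regularity implies:

$(*)$ For each such $B$, the projection of $g$ onto the span of the $\nabla f_{B,i}$ has norm at most $6\sqrt{s\ln m}$.

*Step 1: no negative values.* Let $\mathcal F$ be the set of $g$ that satisfy $(*)$ and lie within distance $r$ of a point $w$ of the flat at which all $f_i$ are nonnegative and some balanced block $B^\circ$ vanishes.

Put $\tau=r/\sqrt s$ and $\psi(t)=\sqrt{\tau^2+t^2}-2t$. This function is convex and 3-Lipschitz, and
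$$\psi(t)\le\psi(0)-t\quad(t\ge0),\qquad \psi''(t)\ge\tau^{-1}(1+|t|/\tau)^{-3}\quad(t\in\mathbb R).$$
Let $U_B=\sum_{i\in B}\psi\circ f_{B,i}$, and let $B(g)$ be the first balanced block that maximizes $U_B(g)$. With $\alpha=1/\sqrt{\ln m}$, define
$$\Phi(g)=g+\alpha\nabla U_{B(g)}(g).$$
The vector $\nabla U_{B(g)}(g)$ is a subgradient of the convex function $\max_BU_B$, so $\Phi$ is injective. Changing variables on each set $\{g:B(g)=B\}$ gives
$$1\ge\int_{\mathcal F}\varphi(\Phi(g))\det\big(I+\alpha\nabla^2U_{B(g)}(g)\big)\,dg.\tag{3}$$

Let $g\in\mathcal F$ and $B=B(g)$. Since $G\preceq I$, we have $\|\nabla U_B\|\le3\sqrt s$. Together with $(*)$, this gives $\varphi(\Phi(g))\ge e^{-23s}\varphi(g)$.

For every balanced block $B'$, the bound $G\preceq I$ also gives $\sum_i|f_{B',i}(g)-f_{B',i}(w)|\le r\sqrt s=s\tau$. Hence
$$s\psi(0)-3s\tau\le U_{B^\circ}(g)\le U_B(g)\le s\psi(0)-\sum_{i\in B}f_{B,i}(w)+3s\tau.$$
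Thus $\sum_if_{B,i}(w)\le6s\tau$, and so $\sum_i|f_{B,i}(g)|\le7s\tau$. By AM–GM, $\prod_i\psi''(f_{B,i}(g))\ge(512\tau)^{-s}$. Sylvester's determinant identity now gives
$$\det(I+\alpha\nabla^2U_B(g))\ge\alpha^s\det G\prod_{i\in B}\psi''(f_{B,i}(g))\ge\Big(\frac{\alpha}{512K^3\tau}\Big)^s.$$
By (3), $\mathbb P[\mathcal F]\le\big(CK^3r\sqrt{(\ln m)/s}\big)^s$.

*Step 2: at most $k$ negative values.* Keep each function independently with probability $\xi=s/(s+k)$, leaving the flat unchanged. For a given admissible pair, $B$ is kept and all negative functions are dropped with probability at least $\xi^s(1-\xi)^k\ge(\xi/e)^s$. Step 1 applies to every kept subfamily. By Fubini's theorem, the probability for fixed $T$ and $s$ is at most
$$\Big(CK^3\sqrt{\ln m}\;\frac{r(s+k)}{s^{3/2}}\Big)^s.$$

For $s\ge a_0$ we have $r(s+k)/s^{3/2}\le2K^{-5}$. There are at most $(m+1)^{s/\ln m}\le e^{2s}$ choices of $T$. The total probability is therefore at most $\sum_{s\ge1}K^{-s}\le\frac18$. ∎

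**Lemma A.2.** Let $y_1,\dots,y_N$ be unit vectors with $N\le m$. Let $J$ be a uniformly random set of $t$ indices and put $\lambda=32(N/t)\ln m$. With probability at least $1-1/m$, every $h$ orthogonal to $\{y_i:i\in J\}$ satisfies $\sum_{i=1}^N\langle y_i,h\rangle^2\le\lambda\|h\|^2$.

*Proof.* The claim is trivial if $\lambda\ge N$. Otherwise work in the span of the $y_i$, put $\Sigma=\sum_iy_iy_i^\top$, and let
$$Y_i=(\Sigma+\lambda I)^{-1/2}\big(y_iy_i^\top+\tfrac\lambda NI\big)(\Sigma+\lambda I)^{-1/2}.$$
These matrices sum to $I$ and have norm at most $2/\lambda$. By Theorem 1.2, with probability at least $1-Nm^{-2}$,
$$\sum_{i\in J}y_iy_i^\top+\frac{t\lambda}NI\succeq\frac t{2N}(\Sigma+\lambda I).$$
Evaluating both quadratic forms at $h$ proves the claim. ∎

Now suppose that $\mathbb P[\operatorname{dist}(g,\mathcal X)\le r]>\frac12$. By Lemma A.1, there is an event $\mathcal E$ of probability at least $\frac14$ on which:

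- $g$ is regular;
- $g$ has an admissible pair $(w(g),A(g))$ with $|A(g)|=j$;
- $A(g)$ contains no balanced pair.

The admissible pair can be chosen measurably, because $\mathcal X$ is a finite union of polyhedra. From now on, $g$ is conditioned on $\mathcal E$. Fix an integer $a\ge a_0$ with $8Ma\le j$, and put $b=Ma$.

**Lemma A.3.** Let $J,W\subset A(g)$ be disjoint, with $|J|=a-1$ and $|W|=b$. Then fewer than $b/4$ indices $i\in W$ satisfy
$$\rho_i\big((J\cup W)\setminus\{i\}\big)>\rho_i(J)/K.\tag{4}$$

*Proof.* Otherwise, take $b/4$ such indices and put $y_i=\Pi_J^\perp x_i/\rho_i(J)$. Apply Lemma A.2 with $t=a$, so that $\lambda=8M\ln m\le K$. It gives a set $J_1$ of $a$ of these indices such that, for $T=J\cup J_1$, the vectors $\Pi_T^\perp x_i/(\sqrt K\rho_i(J))$ have Gram matrix at most $I$.

Let $B$ consist of $b/8$ of the remaining indices. By (4), each scaled vector has distance at least $K^{-3/2}$ from the span of the others. Gram–Schmidt then gives $\det G\ge K^{-3|B|}$. Moreover, $|B|=Ma/8\ge\max\{a_0,|T|\ln m\}$. So $(T,B)$ is balanced, a contradiction. ∎

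Let $i_1,\dots,i_j$ be a uniformly random ordering of $A(g)$. This sequence is exchangeable. Let $B_0,B_1,B_2$ be its first three consecutive blocks, of lengths $a$, $2b$ and $b$.

**Lemma A.4.** The mutual information satisfies $I(B_0;B_1,B_2)\ge a\ln K/1000$.

*Proof.* Draw $\tilde g$ from the conditional law of $g$ given $(B_1,B_2)$, conditionally independently of everything else. Put $w=w(g)$, $\tilde w=w(\tilde g)$ and $\theta=K^{-1/2}$. Almost surely, $\tilde g\in\mathcal E$ and $f_i(\tilde w)=0$ for $i\in B_1\cup B_2$.

Let $\mathcal T$ be the event that at least $a/16$ indices $i\in B_0$ satisfy
$$|f_i(\tilde w)|\le\theta\,\rho_i(B_0\setminus\{i\}).\tag{5}$$
It depends only on $(B_0,\tilde g)$. We compare its probability under the joint law of this pair and under the product of the marginals.

*Joint law.* Let $i$ be the index at a fixed position of $B_0$, and let $J$ consist of the first $a-1$ elements of $B_1$. By exchangeability, $\rho_i(J)\le\rho_i(B_0\setminus\{i\})$ with probability at least $\frac12$.

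Apply Lemma A.3 with $W$ consisting of $i$ and the next $b-1$ elements of $B_1$. By exchangeability again, $\rho_i(B_1)\le\rho_i(J)/K$ with probability at least $\frac34$. So
$$\rho_i(B_1)\le\rho_i(B_0\setminus\{i\})/K\tag{6}$$
holds with probability at least $\frac14$. The fraction of $B_0$ satisfying (6) has mean at least $\frac14$, so it is at least $\frac18$ with probability at least $\frac17$.

Next let $h=\Pi_{B_0\cup B_1\cup B_2}(\tilde w-w)$, and put $y_i=\Pi_{B_1}^\perp x_i/\rho_i(B_1)$ for $i\in B_0\cup B_2$. The vector $h$ is orthogonal to $x_i$ for $i\in B_1\cup B_2$, and hence to $y_i$ for $i\in B_2$. For $i\in B_0$,
$$f_i(\tilde w)=\langle x_i,h\rangle=\rho_i(B_1)\langle y_i,h\rangle.\tag{7}$$
Since $g$ and $\tilde g$ are regular, $\|h\|\le2r+16\sqrt{b\ln m}\le18\sqrt{b\ln m}$.

Given $g$, $B_1$ and the unordered set $B_0\cup B_2$, the set $B_2$ is a uniformly random subset of size $b$. By Lemma A.2, with probability at least $1-1/m$,
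$$\sum_{i\in B_0}\langle y_i,h\rangle^2\le64\ln m\,\|h\|^2\le Ka/16.$$
On this event, at most $a/16$ indices have $|\langle y_i,h\rangle|>\sqrt K$. By (7), every other index that satisfies (6) also satisfies (5). Hence $\mathbb P[\mathcal T]\ge\frac17-\frac1m\ge\frac18$.

*Product law.* Fix $B_0$ and a subset $B^*\subset B_0$ of size $a^*\ge a/16$. Let $G$ be the Gram matrix of the vectors $x_i/\rho_i(B_0\setminus\{i\})$, $i\in B^*$. The entry $(G^{-1})_{ii}$ is the inverse squared distance of the $i$th vector from the span of the others, so it is at most 1. Thus $\operatorname{tr}G^{-1}\le a^*$, and $G$ has $q\ge a^*/2$ eigenvalues that are at least $\frac12$.

Suppose (5) holds on $B^*$. By the singular value decomposition, the projection of $\tilde w$ onto a fixed $q$-dimensional subspace lies in a fixed ball of radius $\theta\sqrt{2a^*}\le2\theta\sqrt q$. Since $q\ge a_0/32$, we have $r\le\theta\sqrt q$. So the projection of $\tilde g$ lies in a fixed ball of radius $3\theta\sqrt q$.

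A ball of radius $t$ in $\mathbb R^q$ has Gaussian measure at most $(et^2/q)^{q/2}$. The law of $\tilde g$ has density at most 4 with respect to the Gaussian measure. A union bound over $B^*$ shows that the product probability of $\mathcal T$ is at most
$$4\cdot2^a(5\theta)^{a/32}\le K^{-a/100}.$$

Finally, $D_{\rm KL}(\nu\|\nu')\ge\nu(\mathcal T)\ln(1/\nu'(\mathcal T))-\ln2$ for any two probability measures $\nu,\nu'$. By data processing,
$$I(B_0;B_1,B_2)\ge I(B_0;\tilde g)\ge\frac{a\ln K}{800}-\ln2\ge\frac{a\ln K}{1000}.\qquad∎$$

*Proof of Theorem 2.2.* Let $H_t$ be the entropy of $(i_1,\dots,i_t)$. By exchangeability, $H_t$ is concave in $t$. So $\bar H(t)=H_t/t$ is non-increasing, with values in $[0,\ln m]$.

Put $N=a+3b$, so that $2N\le8Ma\le j$. Concavity gives
$$\frac{H_N-H_{N-a}}a\ge\frac{H_{2N}-H_N}N\ge2\bar H(8Ma)-\bar H(a).$$
Since $I(B_0;B_1,B_2)=H_a-(H_N-H_{N-a})$, Lemma A.4 yields
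$$\bar H(a)-\bar H(8Ma)\ge\frac{\ln K}{2000}\qquad\text{whenever }a\ge a_0\text{ and }8Ma\le j.$$
Apply this at $a=a_0,\ 8Ma_0,\ (8M)^2a_0,\dots$. The total decrease is at most $\ln m$, so
$$j<a_0\,(8M)^{1+2000\ln m/\ln K}\le\exp\big(C\sqrt{\ln m\ln\ln m}\big)\big((kr)^{2/3}+r^2\big).$$
This contradicts the assumption on $j$. ∎

## B Proof of Theorem 2.1

After an affine change of variables, $P=\mathcal N(0,I_d)$ and $\ell(w,z)=\mathbb 1\{f_z(w)\le0\}$ with $f_z$ affine.

Fix $u\ge1$ and at most $2n$ affine functions $f_i$. Let $\mathcal V_k$ be the family of error sets $\{i:f_i(w)\le0\}$ of size at most $k$ that arise from points with $\|w-g\|<\sqrt u$. Below, $\Gamma'$ and $\Gamma''$ are factors of the same form as $\Gamma_n$.

**Lemma B.1.** With probability at least $1-e^{-2u}$, we have $|\mathcal V_k|\le\exp\big(\Gamma'((k^2u)^{1/3}+u)\big)$.

*Proof.* Replace $f_i$ by $f_i-\eta_i$, where $\eta$ runs through a sequence of positive vectors tending to zero. Choose these vectors generically, so that functions with a common zero have independent gradients. For fixed $g$, every member of $\mathcal V_k$ is eventually the negative set of an open cell of the perturbed arrangement that meets the ball. By Fatou's lemma, it suffices to count these cells for each fixed $\eta$.

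Pad the family to $m=2n$ functions. Apply Theorem 2.2 with $r=3\sqrt u$ and $j=\lceil9\Gamma_{2n}((k^2u)^{1/3}+u)\rceil$. By Theorem 1.1, $\operatorname{dist}(g,\mathcal X)>\sqrt u$ with probability at least $1-e^{-2u}$.

On this event, take one of the cells. Let $w$ be the point of its closure nearest to $g$, and let $A$ be the set of functions that vanish at $w$. At most $k$ functions are negative at $w$, so $|A|<j$. The point $w$ is the projection of $g$ onto the common zero set of $A$. Hence $g$, $A$ and the signs of the cell on $A$ determine the cell. There are at most $(4n+1)^{j-1}$ possibilities. ∎

**Lemma B.2.** Let $\Gamma''=1000\,\Gamma'^3$, $1\le\beta\le k$ and $H=\Gamma''u(k/\beta)^2$. With probability at least $1-2e^{-2u}$, the family $\mathcal V_k$ contains a $\beta$-net of size at most $e^H$ for the distance $|V\triangle V'|$.

*Proof.* If there is no such net, then $\mathcal V_k$ has $\lceil e^H\rceil$ members at pairwise distances greater than $\beta$. Keep each index independently with probability $\xi=\min\{1,4H/\beta\}$.

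Two given members agree on the kept indices with probability at most $e^{-4H}$. A given member keeps more than $k'=10Hk/\beta$ elements with probability at most $e^{(e-1)\xi k-k'}\le e^{-3H}$. So, with probability at least $1-4e^{-2H}\ge\frac12$, the kept functions have at least $e^H$ error sets of size at most $k'$.

On the other hand,
$$\Gamma'\big((k'^2u)^{1/3}+u\big)\le\Gamma'H\big((100/\Gamma'')^{1/3}+1/\Gamma''\big)<H.$$
Applying Lemma B.1 to each kept subfamily and using Fubini's theorem finishes the proof. ∎

*Proof of Theorem 2.1.*

*Step 1: chaining.* Fix $2n$ data points and an integer $1\le k\le2n$. Put $v=\Gamma''u$. For independent uniform signs $\varepsilon_i$, let
$$\Xi(V)=\sum_{i=1}^n\varepsilon_i\big(\mathbb 1_V(n+i)-\mathbb 1_V(i)\big).$$
We claim that, with probability at least $1-3ne^{-2u}$ over $(g,\varepsilon)$,
$$\Xi(V)\le20\beta^*\quad\text{for all }V\in\mathcal V_k,\qquad\text{where }\beta^*=(k^2v)^{1/3}.\tag{8}$$
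This is trivial for $k\le v$, so assume $k>v$.

Put $\beta_l=k2^{-l}$, and let $l^*$ be the first $l\ge0$ with $\beta_l\le2\beta^*$. Then $\beta_{l^*}\ge\beta^*\ge1$ and $l^*\le n$. At level 0 use the net $\{\emptyset\}$. At each level $1\le l\le l^*$, use the $\beta_l$-net of Lemma B.2, which has size at most $\exp(4^lv)$. Link each of its members to a member of the previous net at distance at most $2\beta_l$.

By Hoeffding's inequality,
$$\mathbb P_\varepsilon[\Xi(V)-\Xi(V')>y]\le\exp\big(-y^2/(4|V\triangle V'|)\big).$$
So, except with probability $e^{-2u}$, all increments along links at level $l$ are at most $5\sqrt{\beta_l4^lv}=5k\sqrt{v/\beta_l}$. These bounds sum to at most $18\beta^*$. Passing from $V$ to the finest net changes $\Xi$ by at most $2\beta^*$. This proves (8).

*Step 2: symmetrization.* Let $\hat{\mathcal R}'$ be the empirical risk on an independent sample of size $n$, and put $D=\hat{\mathcal R}'-\hat{\mathcal R}$. Randomly swapping corresponding points of the two samples preserves their joint law. Take a union bound over $k$ in (8), and use $k=n(\hat{\mathcal R}(w)+\hat{\mathcal R}'(w))$. With probability at least $1-6n^2e^{-2u}$, every $w$ with $\|w-g\|<\sqrt u$ satisfies
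$$D\le20\big((2\hat{\mathcal R}+D)^2v/n\big)^{1/3}.$$
Treating the cases $D\le\hat{\mathcal R}$ and $D>\hat{\mathcal R}$ separately gives $D\le(\hat{\mathcal R}^2\kappa_u)^{1/3}+\kappa_u$, where $\kappa_u=72000\,v/n$.

A binomial variable is at least the integer part of its mean with probability at least $\frac12$ (Kaas and Buhrman, 1980). Thus, for any $w$ chosen from $(g,S_n)$, we have $\hat{\mathcal R}'(w)\ge\mathcal R(w)-1/n$ with conditional probability at least $\frac12$. Hence, with probability at least $1-12n^2e^{-2u}$, every $w$ in the ball satisfies
$$\mathcal R\le\hat{\mathcal R}+(\hat{\mathcal R}^2\kappa_u)^{1/3}+\kappa_u+1/n.$$

*Step 3: all radii.* For $t\ge0$, take a union bound over the integers $u\ge u_0=t+\ln(12n^2)$. The total failure probability is at most $e^{-2t}$. For each $w$, use the least integer $u>\|w-g\|^2+u_0$. Absorbing logarithms into $\Gamma_n$ gives, with probability at least $1-e^{-2t}$,
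$$\mathcal R(w)\le\hat{\mathcal R}(w)+\big(\hat{\mathcal R}(w)^2\kappa\big)^{1/3}+\kappa\quad\text{for all }w,\qquad\kappa=\Gamma_n\frac{\|w-g\|^2+t+1}n.\tag{9}$$
Taking $t=\ln(2/\delta)$ and enlarging $C$ proves (ii).

*Step 4: transport.* Let $\Psi(g,S_n)$ be the least $t\ge0$ for which (9) holds. Then $\mathbb P[\Psi>t]\le e^{-2t}$, so $\mathbb Ee^\Psi\le2$. By the inequalities of Jensen and Markov, with probability at least $1-\delta$ over $S_n$,
$$P[\Psi(\cdot,S_n)]\le\ln P[e^{\Psi(\cdot,S_n)}]\le\ln(2/\delta).\tag{10}$$
On this event, integrate (9) with $t=\Psi(g,S_n)$ against any $\pi\in\Pi(Q,P)$. Hölder's inequality gives $\pi[(\hat{\mathcal R}^2\kappa)^{1/3}]\le Q[\hat{\mathcal R}]^{2/3}\pi[\kappa]^{1/3}$. Taking the infimum over $\pi$ proves (i). ∎

## C Proof of Theorem 3.1

Let $L\ge1$ be the largest integer with $2^{L(L+1)}\le n/q$. Then $2^L\ge\frac14\,2^{\sqrt{\log_2(n/q)}}$. Put $b=2^{L+1}$, and let $u_a$, $a\in\mathbb Z_b$, be the consecutive vertices of a regular $b$-gon on the unit circle. Fix a small $\varepsilon\in(0,1]$.

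We define spaces $E_l$ and families $\mathcal L_l$ of linear forms recursively. Start with $E_0=\{0\}$ and $\mathcal L_0=\{0\}$. Let $E_l=\mathbb R^2\times E_{l-1}\times E_{l-1}$, and let $\mathcal L_l$ consist of the forms
$$(\omega,w^0,w^1)\mapsto\langle u_a,\omega\rangle+\varepsilon\lambda(w^{a\bmod2}),\qquad a\in\mathbb Z_b,\ \lambda\in\mathcal L_{l-1}.$$
Write $F_l=\max_{\lambda\in\mathcal L_l}\lambda$. The space $E_L$ is a product of $2^L-1$ planes, and $|\mathcal L_L|=b^L\le n/q$. For a point of $E_L$, let $\Sigma$ be the sum of the lengths of its planar components.

**Lemma C.1.** Suppose every planar component $\omega$ satisfies $(1-\cos(2\pi/b))\|\omega\|>2\varepsilon\Sigma$. Then the components can be rotated by angles of at most $2\pi/b$ so that exactly $2^L$ forms attain $F_L$, and these forms are linearly independent.

*Proof.* Rotations preserve $\Sigma$, and every value of $|F_l|$ on a sub-block is at most $\Sigma$. We use induction on the level $l$. Suppose that $w^0$ and $w^1$ have already been rotated and each has exactly $2^{l-1}$ maximizing forms.

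The vector $\omega$ lies in the closed sector between some $u_a$ and $u_{a+1}$. In the open sector, $a$ and $a+1$ are the unique maximizers of $\langle u_\cdot,\omega\rangle$ in their parity classes. As $\omega$ rotates through the open sector, $\langle u_a-u_{a+1},\omega\rangle$ takes every value of modulus less than $(1-\cos(2\pi/b))\|\omega\|$.

We can therefore offset the difference between $\varepsilon F_{l-1}(w^0)$ and $\varepsilon F_{l-1}(w^1)$, so that the two parity classes tie. This doubles the number of maximizers. For $l=1$, they are independent because $u_a$ and $u_{a+1}$ are. For $l\ge2$, their restrictions to $(w^0,w^1)$ are independent by induction. ∎

*Proof of Theorem 3.1.* The hypothesis space is $(\mathbb R\times E_L)^q$. For each factor, with coordinates $(w_0,w)$, and each $\lambda\in\mathcal L_L$, take the data point with label $+1$ whose linear form is $w_0-\varepsilon\lambda(w)$. There are at most $n$ such points. Give each mass $1/n$, and add any remaining mass to one of them.

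Choose $\varepsilon$ so small that, under $P$, the hypothesis of Lemma C.1 holds in all factors with probability at least $\frac12$, and $\varepsilon^2\mathbb E\Sigma^2\le1$. Let $Q$ be the image of $P$ under the following map.

- If the hypothesis fails, set $w_0=\varepsilon F_L(w)+1$ in each factor. This classifier makes no errors.
- Otherwise, rotate as in the lemma and set $w_0=\varepsilon F_L(w)$ in each factor. Now exactly $q2^L$ independent forms vanish, and all others are positive. By a further move of length at most 1, make each vanishing form positive if its point occurs in $S_n$ and negative if it does not. Take this move small enough that all other forms stay positive.

In both cases the empirical risk is zero. In each factor, the rotations have expected squared length at most $2^{L+1}(2\pi/b)^2\le\pi^2$. The change in $w_0$ has expected square at most $C$. Hence $W_2(Q,P)^2\le Cq$.

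The set of vanishing forms depends only on $g$. At least half of them belong to points of mass $1/n$. Each such point is absent from $S_n$ with probability $(1-1/n)^n\ge\frac14$. Therefore $\mathbb E\,Q[\mathcal R]\ge q2^L/(16n)$. ∎

## D Proofs of Propositions 3.2 and 3.3

In both constructions, all labels are $+1$, and $e_0,e_1,\dots$ are the coordinate vectors.

*Proof of Proposition 3.2.* Give mass $1/n$ to each of $e_1,\dots,e_N$, and give the remaining mass to $e_0$. Put $\tau=(q/N)^{1/3}\le1$.

Starting from $g\sim P$, replace $g_0$ by $|g_0|$. For $i\ge1$, replace $g_i$ by $-g_i$ if $0<g_i\le\tau$ and $e_i$ is absent from the sample. The resulting law $Q$ satisfies $W_2(Q,P)^2\le4+4N\tau^3\le8q$.

Before the coordinates $i\ge1$ are changed, both expected risks equal $N/(2n)$. These changes leave the empirical risk unchanged. They increase the expected risk by
$$\frac Nn\Big(1-\frac1n\Big)^n\,\mathbb P[0<g_1\le\tau]\ge\frac{cN\tau}n,$$
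which is the claimed bound. ∎

*Proof of Proposition 3.3.* If $\hat{\mathcal R}(w)=0$, then (9) with $t=\Psi$ gives
$$\mathcal R(w)\le\min\{1,\kappa\}\le\kappa^{p/2}\le\Gamma_n\,n^{-p/2}\big(\|w-g\|^p+\Psi+1\big).$$
Integrating against a coupling and using (10) proves the upper bound.

For the converse, let $X$ be uniform on the $n$ points $e_0+e_i/n$, $1\le i\le n$. Starting from $g\sim P$, proceed as follows.

- With probability $1-n^{-p/2}$, replace $g_0$ by $1+\max_{i\ge1}|g_i|/n$. This classifier makes no errors, and the expected $p$th power of the displacement is at most $C$.
- With probability $n^{-p/2}$, move to the point with $w_0=0$, with $w_i=1$ if the $i$th point was sampled, and with $w_i=-1$ otherwise. This classifier has zero empirical risk and expected risk at least $\frac14$. The expected $p$th power of the displacement is at most $Cn^{p/2}$.

The resulting posterior has $Q[\hat{\mathcal R}]=0$, $W_p(Q,P)\le C$ and $\mathbb E\,Q[\mathcal R]\ge n^{-p/2}/4$. ∎
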